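# Symmetrizing Smooth Distance Functions via Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triplet query asks whether $x$ is closer to $y$ or to $z$. It never compares $d(x,y)$ with $d(y,x)$, so an asymmetric distance function may give exactly the same answers as a symmetric one. We determine when this happens for smooth distance functions in $\mathbb R^p$. The obstruction is a cycle of objects, each closer to its successor than to its predecessor. On finite spaces, cycles of every length must be excluded. We show that at small scales it suffices to exclude triangles when $p\ge3$, and cycles of length at most five when $p=2$. Both numbers are optimal. For distance functions with nested spheres in dimension $p\ge 3$, cycles of length four decide the question at all scales, and triangles do if the function is analytic. We also classify the Bregman divergences that can be symmetrized.

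## 1 Introduction

A system that learns a user's notion of dissimilarity from comparisons has to choose a model for it. Mahalanobis distances, kernels and neural embeddings are all symmetric. The user's own distance function $d:\mathcal X\times\mathcal X\to\mathbb R$ need not be.

Kumar and Dasgupta (2024) show how to learn a smooth, possibly asymmetric, distance function from triplet queries. Their target is $d$ up to *triplet equivalence*, which leaves every anchor $x$ free to measure distances on its own scale. Some asymmetry is therefore only apparent. For example, $\lambda(x)\|x-y\|^2$ answers every query as Euclidean distance does, whatever the positive function $\lambda$. We ask when the asymmetry of a smooth distance function is real, and how many answers it takes to prove this.

A learner can refute symmetry as follows:

- it arranges objects $x_1,\dots,x_k$ in a ring and asks which of its two neighbors each is closer to, and
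- the user names the successor every time.

Under a symmetric distance, the sides of the ring would get shorter forever. We call such a ring a *$k$-cycle*. A 3-cycle is a triple of objects in which the answers contradict every choice of closest pair.

Short cycles do not suffice in general. Put $k$ objects in a ring, with distance 1 to the successor, 2 to the predecessor and 3 to all others. Every cycle then has length divisible by $k$. Our main result is that smoothness removes the need for long cycles.

**Informal theorem 1.** Let $d$ be a smooth distance function on a convex domain in $\mathbb R^p$. If $p\ge3$, then at small scales $d$ is triplet-equivalent to a smooth symmetric distance function if and only if it has no 3-cycle. If $p=2$, cycles of length up to five must be excluded, and five cannot be replaced by four.

Here "small" refers to the diameter of the triplets. One symmetric function serves for a whole compact region. Triangles thus control arbitrarily long rings, including rings that travel across the region in short steps.

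To reach all scales, we assume that the level sets of $d(x,\cdot)$ are nested spheres, and we impose a growth condition.

**Informal theorem 2.** For $p\ge3$, such a distance function is triplet-equivalent to a symmetric one if and only if it has no 4-cycle. If it is analytic, then either it is triplet-equivalent to a symmetric one, or every nonempty open set contains a 3-cycle.

Both results rest on a geometric reformulation. Each sphere of $d$ determines a family of lines, and $d$ can be symmetrized when the lines of each family pass through one point. In the plane, an integrability condition is also needed.

## 2 Related Work

Cycles of comparisons have been studied in ranking, psychophysics and game theory. To our knowledge, no bound on the necessary cycle length was known for smooth distance functions.

**Symmetry of triplet comparisons.** Baron and Darling (2019) prove that a finite system of rankings comes from a metric exactly when it is acyclic. Darling, Grilliette and Logan (2023) study the strictly larger class of *3-concordant* systems, which have no 3-cycle. They note that KL divergence is generally not 3-concordant. Victor, Aguilar and Waraich (2023) use the absence of 3-cycles as a necessary condition for symmetry in perceptual data, and observe that longer cycles give further conditions. Theorems 3 and 5 identify settings in which the triangle condition is also sufficient.

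**Ordinal potentials.** Symmetrizing $d$ amounts to finding an ordinal potential (Monderer and Shapley, 1996) for the game in which two players choose $x$ and $y$ and pay $d(y,x)$ and $d(x,y)$. The characterization of ordinal potentials by Voorneveld and Norde (1997) involves cycles of all lengths. Ewerhart (2020) gives necessary conditions for smooth games.

**Closure conditions and rigidity.** Obtaining a representation from small figures of ties is a classical method in utility theory (Debreu, 1960). Our Lemma 2 is an infinitesimal, perturbed relative of the theorem of Beckman and Quarles (1953) on maps that preserve one distance. The role of dimension three was suggested by Glazyrin and Pak (2022), who show that the unit-sided polygons in $\mathbb R^3$ that can be spanned by unit equilateral triangles are dense. We use none of these theorems in the proofs.

**Bregman divergences.** The symmetric Bregman divergences are the squared Mahalanobis distances (Boissonnat, Nielsen and Nock, 2010). Rescaled Bregman divergences, and their link with spherical and hyperbolic geometry, appear in Kurose (1994) and Nock, Menon and Ong (2016). One step of Theorem 6 is a case of the Maschke–Pick–Berwald theorem (see Nomizu and Sasaki, 1994), whose short proof we include.

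## 3 Preliminaries

We use the framework of Kumar and Dasgupta (2024). A *distance function* is a nonnegative function $d$ on $\mathcal X\times\mathcal X$ that vanishes on the diagonal. It labels the triplet $(x,y,z)$ with the sign of $d(x,y)-d(x,z)$.

**Definition (triplet equivalence).** Two distance functions $d,d'$ are *triplet-equivalent* on a set of triplets if they give these triplets the same labels. If the labels need only agree when $d(x,y)>(1+\omega)d(x,z)$, then $d'$ is a *$(1+\omega)$-approximation* of $d$.

**Definition (ties and cycles).** For a sequence $(x_1,\dots,x_k)$ with $k\ge3$, indices modulo $k$ and repetitions allowed, put
$$g_i=d(x_i,x_{i-1})-d(x_i,x_{i+1}).$$
The sequence is *tied* at $x_i$ if $g_i=0$. It is a *$k$-cycle* if every $g_i$ is positive.

For a symmetric function $\sum_i g_i=0$, so there are no cycles.

**Assumption 1 (smoothness).** The set $\mathcal X\subset\mathbb R^p$ is open and convex, $p\ge2$, and $d$ is $C^\infty$ on $\mathcal X\times\mathcal X$. The Hessian $H_x$ of $d(x,\cdot)$ at $x$ is positive definite for every $x$.

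No triangle inequality is assumed. We write $\nabla_1d$ and $\nabla_2d$ for the gradients in the two arguments. Both vanish on the diagonal.

**Spheres.** Let $S(x,r)=\{y:d(x,y)=r\}$. When working at small scales, we keep only the part of this set near $x$. Let
$$n(x,y)=-\nabla_2d(y,x)/\|\nabla_2d(y,x)\|$$
be the inward unit normal at $x$ to the sphere about $y$ through $x$.

## 4 Symmetrizing a smooth distance function at small scales

We first turn the absence of cycles into equations, and then read these equations as incidences between lines.

### 4.1 Closing a polygon of ties

**Lemma 1 (closing).** Suppose $(x_1,\dots,x_k)$ is tied at $x_1,\dots,x_{k-1}$. Suppose that $\nabla_2d(x_i,x_{i+1})\ne0$ for $2\le i\le k-2$, and that $\nabla_2d(x_1,x_k)$ and $\nabla_2d(x_{k-1},x_k)$ are linearly independent. Then either the sequence is tied at $x_k$, or there are $k$-cycles arbitrarily close to it or to its reversal.

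*Proof.* Consider the map $(x_3,\dots,x_k)\mapsto(g_2,\dots,g_{k-2},(g_1,g_{k-1}))$. Its Jacobian is block triangular, and the hypotheses make the diagonal blocks surjective. The map is therefore open near the given sequence. If $g_k\ne0$, a small perturbation gives all the other $g_i$ the sign of $g_k$. ∎

### 4.2 A notion of concurrent sphere

We look for a symmetric function of the form $\psi(x,d(x,y))$ with $\partial_r\psi(x,r)>0$. Differentiating $\psi(x,d(x,y))=\psi(y,d(y,x))$ in $x$ shows that the point $-\nabla_x\psi/\partial_r\psi$ must lie on the line
$$L(x,y)=\nabla_1d(x,y)+\mathbb R\,n(x,y).$$
That point depends on $y$ only through $r=d(x,y)$.

**Definition (concurrent sphere).** The sphere $S(x,r)$ is *concurrent* if the lines $L(x,y)$, $y\in S(x,r)$, have a common point. We denote this point by $\theta(x,r)$.

Triangles only show that two of these lines meet when their directions are about $60^\circ$ apart. The next lemma, proved in Appendix B, says that this is enough.

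**Lemma 2 (rigidity).** There is $\eta_0>0$ with the following property. Let $\sigma:\mathbb S^2\times\mathbb S^2\to\mathbb R$ be smooth, with a symmetric zero set, and within $\eta_0$ of $1-2\,n\cdot m$ in $C^1$. Let $a:\mathbb S^2\to\mathbb R^3$ be any smooth map, and put $L_n=a(n)+\mathbb Rn$. If $L_n$ meets $L_m$ whenever $\sigma(n,m)=0$, then all the $L_n$ have a common point.

### 4.3 The length of the shortest obstruction

Call a sequence of points *$(K,\rho)$-small* if it lies in $K$ and has Euclidean diameter less than $\rho$. Put $k_2=5$, and $k_p=3$ for $p\ge3$.

**Theorem 3.** Under Assumption 1, the following are equivalent.

(a) For every compact $K\subset\mathcal X$ there is $\rho>0$ such that no $(K,\rho)$-small cycle has length at most $k_p$.

(b) For every compact $K\subset\mathcal X$ there are $\rho>0$ and a symmetric distance function $d'$, satisfying Assumption 1, that is triplet-equivalent to $d$ on $(K,\rho)$-small triplets.

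(c) For every compact $K\subset\mathcal X$ there is $\rho>0$ such that, for every $\omega>0$, some symmetric distance function is a $(1+\omega)$-approximation of $d$ on $(K,\rho)$-small triplets.

*Proof outline.* Clearly (b) implies (c). A cycle of $d$ is also a cycle of every $(1+\omega)$-approximation once $\omega$ is small, so (c) implies (a).

Assume (a). Small spheres are then concurrent, by Lemma 2 if $p\ge3$ and by closing pentagons if $p=2$. The equation $\nabla R=\theta(x,R)$ tells us how to carry a radius from one anchor to another. We show that the result does not depend on the path, and define $d'(x,y)$ by carrying $d(x,y)$ from $x$ to a fixed anchor. Appendix C has the full proof. ∎

No cycle is shorter than three. The value five is optimal too, even for analytic functions.

**Theorem 4.** Identify $\mathbb R^2$ with $\mathbb C$. For $x,y$ in a sufficiently small disc $\mathcal X$ about $0$, let $d(x,y)=|w|^2$, where $w$ is the unique small solution of
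$$y=(x+w)\,(1+\operatorname{Re}w^5)^{-1/5}.$$
Then $d$ is real-analytic and satisfies Assumption 1. It has no cycle of length 3 or 4, but every neighborhood of $0$ contains a 5-cycle.

*Proof outline.* Reversing a pair with direction $u=w/|w|$ changes $d^{-5/2}$ by exactly $\operatorname{Re}u^5$. If three or four unit complex numbers sum to zero, so do their fifth powers. This fails for the sides of a regular pentagon. See Appendix D. ∎

## 5 Symmetrizing a smooth distance function at all scales

Large spheres need not resemble ellipsoids, so Lemma 2 no longer applies to them. Either one more point or analyticity makes up for this.

### 5.1 Distance functions with nested spheres

**Assumption 2 (nested spheres).** For every $x$, the function $d(x,\cdot)$ has compact sublevel sets and no critical point other than $x$. Moreover, $\|\nabla_1d(x,y)\|\le C(x)(1+d(x,y))$ for some continuous function $C$.

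The balls need not be convex. The divergence $\mathrm{KL}(x\,\|\,y)$ on the open simplex satisfies both assumptions.

**Theorem 5.** Let $p\ge3$. Under Assumptions 1 and 2, the following are equivalent.

(a) There is no 4-cycle.

(b) Every sphere is concurrent.

(c) The function $d$ is triplet-equivalent on all of $\mathcal X^3$ to a symmetric distance function $d'$ satisfying Assumption 1.

Each of the following also implies (a)–(c).

(d) The function $d$ is real-analytic, and some nonempty open set contains no 3-cycle.

(e) There is no 3-cycle, $\mathcal X=\mathbb R^p$, and all second derivatives of $d(x,y)-\|x-y\|^2$ are bounded by a sufficiently small constant depending only on $p$.

When (c) holds, every symmetric distance function triplet-equivalent to $d$ has the form $\Psi\circ d'$ for a single increasing function $\Psi$.

*Proof outline.* Closing quadrilaterals shows that any two nonparallel lines of a sphere meet. A degree argument shows that the lines take all directions, so they are concurrent. In case (d), the meeting of two lines is an analytic identity, which extends from small spheres to all spheres. The growth bound keeps radii finite as they are carried between anchors. See Appendix E. ∎

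**Remark.** Kumar and Dasgupta (2024) learn each Hessian $H_x$ up to a factor $\tau_x$ that varies with $x$. When (c) holds, the uniqueness statement shows that requiring symmetry fixes the whole field of Hessians up to one constant.

**Remark.** We do not know whether triangles suffice in Theorem 5 for every $C^\infty$ distance function. We also leave open the planar problem at large scales.

### 5.2 Bregman divergences

Let $\phi$ be smooth with $\nabla^2\phi\succ0$ on an open convex set in $\mathbb R^p$, $p\ge2$. Put $D_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)$. Within this family, triangles suffice even in the plane.

**Theorem 6.** Let $d(x,y)$ be either $D_\phi(x,y)$ or $D_\phi(y,x)$. The following are equivalent.

(a) Every point has a neighborhood with no 3-cycle.

(b) The graph of $\phi$ lies on a quadric hypersurface.

(c) The function $\lambda(x)d(x,y)$ is symmetric for some positive function $\lambda$.

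The proof is in Appendix F. Examples are $\|x\|^2$, $-\sqrt{1-\|x\|^2}$ and $\sqrt{1+\|x\|^2}$. Negative entropy is not algebraic on any open set. Hence, on three or more outcomes, KL divergence has a 3-cycle in every nonempty open subset of the simplex.

## Appendix A. Supplementary Materials

- Appendix B: families of lines, and the proof of Lemma 2.
- Appendix C: small scales, and the proof of Theorem 3.
- Appendix D: the planar example of Theorem 4.
- Appendix E: all scales, and the proof of Theorem 5.
- Appendix F: Bregman divergences, and the proof of Theorem 6.

## Appendix B. Families of lines

### B.1 When lines meet

**Lemma 7.** Suppose a family of lines contains three with linearly independent directions, and any two nonparallel members meet. Then all members have a common point.

*Proof.* Three pairwise intersecting lines that are not concurrent form a triangle, so their directions are dependent. The three given lines therefore share a point. Any other member has a direction that is independent of some two of the three, and so it passes through the same point. ∎

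**Lemma 8.** Let $y,y'\in S(x,r)$, with $n(x,y)$ and $n(x,y')$ independent and $\nabla_2d(x,y')\ne0$. Then $L(x,y)$ meets $L(x,y')$ in each of the following cases.

(i) There is no 4-cycle near these points.

(ii) There is no 3-cycle near these points, and $(x,y,y')$ is tied at all three vertices.

*Proof.* Near $x$, the equations $d(y,x')=d(y,x)$ and $d(y',x')=d(y',x)$ define a manifold of points $x'$. Its tangent space at $x$ is $\{n(x,y),n(x,y')\}^\perp$.

Apply Lemma 1 to $(y,x,y',x')$ in case (i), and to $(y,y',x')$ in case (ii). It gives $d(x',y)=d(x',y')$ on this manifold. Differentiating, we find that $\nabla_1d(x,y)-\nabla_1d(x,y')$ lies in the span of the two normals. This says that the lines meet. ∎

### B.2 Proof of Lemma 2

Call $n$ and $m$ *neighbors* if $\sigma(n,m)=0$. We use three facts.

1. The neighbors of $m$ form a smooth closed curve $A(m)$. If $e(n,m)$ is a unit tangent to $A(m)$ at $n$, then $(n\times m)\cdot e(n,m)\neq0$.
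2. Neighbors $n,m$ have two common neighbors $m_\pm$. Each triple $n,m,m_\pm$ is linearly independent. Neither $e(n,m_+)$ nor $e(n,m_-)$ is parallel to $e(n,m)$, and $n\times m_+$ is not parallel to $n\times m_-$.
3. Orthogonal vectors have a common neighbor. In particular, the neighbor graph is connected.

For $\sigma=1-2\,n\cdot m$, the curve $A(m)$ is a circle of angular radius $60^\circ$, and $e(n,m)$ is parallel to $n\times m$. Two such circles cross transversally when their centers are $60^\circ$ or $90^\circ$ apart. The vectors $n\times m_\pm$ make angles $\pm\arccos(1/3)$ with $n\times m$. This proves the three facts in that case. By transversality and compactness they persist for small $\eta_0$, which is chosen without reference to $a$.

For neighbors $n,m$, write the intersection point of their lines as
$$a(n)+t(n,m)\,n=a(m)+t(m,n)\,m .$$
The function $t$ is smooth on the manifold of neighboring pairs. Let $\Pi_n$ be the orthogonal projection onto $n^\perp$, and let $B_n=\Pi_n\,Da(n)$, an operator on $n^\perp$. Fix $m$, move $n$ along $A(m)$, differentiate and project. This gives
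$$(B_n+t(n,m)I)\,e(n,m)=\tau\,\Pi_nm, \tag{B.1}$$
where $\tau$ is the derivative of $t(m,\cdot)$ along $A(m)$ at $n$. Consequently, for all neighbors $n,m$,
$$(n\times m)\cdot(B_n+t(n,m)I)\,e(n,m)=0. \tag{B.2}$$

*Claim: if $n$ is a critical point of $t(m,\cdot)$ on $A(m)$, then $t(n,\cdot)$ is constant on $A(n)$.*

Put $T=B_n+t(n,m)I$ and $e=e(n,m)$. By (B.1), $Te=0$. Thus $Tv=\det(e,v)\,b$ on the plane $n^\perp$, for some $b\in n^\perp$.

By Fact 2 and Lemma 7, each of $L_{m_\pm}$ passes through $L_n\cap L_m$. Hence $t(n,m_\pm)=t(n,m)$, and (B.2) for the pairs $(n,m_\pm)$ reads
$$\det\big(e,e(n,m_\pm)\big)\,(n\times m_\pm)\cdot b=0.$$
By Fact 2, $b=0$. So $B_n=-t(n,m)I$. Now (B.2) and Fact 1 give $t(n,m')=t(n,m)$ for every neighbor $m'$ of $n$. This proves the claim.

A smooth function on a closed curve has a critical point, so $t(n,\cdot)$ is constant for some $n$. Every neighbor of such an $n$ is a critical point of $t(n,\cdot)$, and so has the same property by the claim. By Fact 3, every $n$ has it.

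Each line therefore meets all its neighbors at a single point. Neighbors share that point, so by Fact 3 it is the same for all lines. ∎

## Appendix C. Symmetrizing at small scales

### C.1 Round spheres

Given $(x,r)$, put $M=\sqrt{2r}\,H_x^{-1/2}$ and
$$d_{x,r}(v,w)=r^{-1}d(x+Mv,\;x+Mw),\qquad\|v\|,\|w\|\le5.$$
Call $S(x,r)$ *round* if $d_{x,r}$ is defined and is within $\eta$ of $\|v-w\|^2$ in $C^2$. Here $\eta$ is a small constant depending only on $p$.

Since $d$ and its gradient vanish on the diagonal, $d_{x,r}\to\|v-w\|^2$ in $C^2$ as $r\to0$, locally uniformly in $x$. So small spheres are round.

Passing to the chart $d_{x,r}$ preserves ties, cycles and concurrency. In the next two proofs we may therefore take $(x,r)=(0,1)$, with $d$ close to squared Euclidean distance. The transversal Euclidean configurations that we use persist for small $\eta$, and $n(0,\cdot)$ is a diffeomorphism from $S(0,1)$ onto $\mathbb S^{p-1}$.

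**Lemma 9.** If $p\ge3$, a round sphere whose chart contains no 3-cycle is concurrent.

*Proof.* Let $n\mapsto y_n$ be the inverse of $n(0,\cdot)$. It is $C^1$-close to the identity. Put
$$a(n)=\nabla_1d(0,y_n),\qquad\sigma(n,m)=d(y_n,y_m)-d(y_n,0).$$
Then $\sigma$ is $C^1$-close to $1-2\,n\cdot m$, and $L(0,y_n)=a(n)+\mathbb Rn$.

If $\sigma(n,m)=0$, the triangle $(0,y_n,y_m)$ is nearly equilateral and is tied at its first two vertices. By Lemma 1 it is tied at the third, so $\sigma(m,n)=0$. By Lemma 8(ii), the two lines meet.

Now take any independent $n,m$, and any nonzero $\xi$ orthogonal to both. Let $W$ be the span of these three vectors. Project onto $W$ all the lines whose directions lie in $W$. By Lemma 2 the projections are concurrent, so $(a(n)-a(m))\cdot\xi=0$. As $\xi$ was arbitrary, the original lines with directions $n$ and $m$ meet. Lemma 7 completes the proof. ∎

Call $\theta$ *flat* if the equation
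$$\nabla R(x')=\theta(x',R(x')) \tag{C.1}$$
has a local solution through every point $(x,r)$ of its domain. For smooth $\theta$, Frobenius' theorem says that this is equivalent to the vanishing of
$$F_{ij}=\partial_i\theta_j-\partial_j\theta_i+\theta_i\,\partial_r\theta_j-\theta_j\,\partial_r\theta_i .$$

**Lemma 10.** Let $p=2$. Suppose that, for all $(x,r)$ in an open set, $S(x,r)$ is round and its chart contains no cycle of length at most 5. Then these spheres are concurrent and $\theta$ is flat.

*Proof.* Fix $y\in S(0,1)$. For $x'$ near $0$, consider the equations
$$d(y,z)=d(y,0),\qquad d(z,y)=d(z,x').$$
By the implicit function theorem, they have smooth and locally unique solutions $z_\pm(x')$ near the apexes of the two equilateral triangles on $[0,y]$. Lemma 1 applied to $(z_+,y,z_-,x')$ shows that
$$R(x'):=d(x',z_+(x'))=d(x',z_-(x')).$$
Applied to $(y,z_+(0),0)$, it shows that $R(0)=1$.

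*Concurrency.* Let $y'\in S(0,1)$. The normals $n(0,z_\pm(0))$ are independent, so for one choice $z\in\{z_+,z_-\}$ the normals $n(0,y')$ and $n(0,z(0))$ are independent. Take $x'$ near $0$ on the curve $d(y',x')=d(y',0)$. The pentagon
$$(z(x'),\,y,\,0,\,y',\,x')$$
is tied at its first four vertices, so Lemma 1 gives $R(x')=d(x',y')$. Differentiating along the curve gives $\nabla R(0)\in L(0,y')$. Thus the sphere is concurrent, and so is every other sphere in the statement.

*Flatness.* Fix $x'$ near $0$, and let $z$ be either of $z_\pm(x')$. If $x''$ is near $x'$ and $d(z,x'')=d(z,x')$, local uniqueness gives $z_\pm(x'')=z$, and so $R(x'')=d(x'',z)$. Hence $\nabla R(x')\in L(x',z)$.

The two choices of $z$ give nonparallel lines of the sphere $S(x',R(x'))$. Their intersection is $\theta(x',R(x'))$, so $R$ solves (C.1). ∎

### C.2 From concurrent spheres to a common scale

This subsection is also used for Theorem 5. Let $\Omega\subset\mathcal X$ be open and convex, and let $0<r_0\le\infty$. Assume the following for all $(x,r)\in\Omega\times(0,r_0)$:

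> (P) The sphere $S(x,r)$ is a connected regular level set, it is concurrent, and $n(x,\cdot)$ maps it onto $\mathbb S^{p-1}$.

**Lemma 11.** Under (P), $\theta$ extends smoothly to $\Omega\times[0,r_0)$, with $\theta(x,0)=0$. If $p\ge3$, it is flat.

*Proof.* For $r>0$, choose locally two points of $S(x,r)$ that depend smoothly on $(x,r)$ and have independent normals. Then $\theta$ is the intersection of two smoothly varying nonparallel lines, so it is smooth.

Near $r=0$, write $d(x,x+\lambda e_j)=\lambda^2q_j(x,\lambda)$ for $j=1,2$, where $e_j$ is a coordinate vector and $q_j$ is smooth and positive. Inverting $s=\lambda\sqrt{q_j}$ gives smooth curves $y_j(x,s)$ with $y_j(x,0)=x$ and $d(x,y_j)=s^2$.

The vectors $s^{-1}\nabla_2d(y_j,x)$ are smooth across $s=0$. There they are nonzero multiples of $H_xe_j$, and hence independent. The points $\nabla_1d(x,y_j)$ are smooth and vanish at $s=0$. So the intersection $\theta(x,s^2)$ of the two lines is smooth in $(x,s)$ and vanishes at $s=0$. A smooth function of $(x,s)$ that is even in $s$ is a smooth function of $(x,s^2)$ (Whitney, 1943). This gives the extension.

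For flatness, fix $y\in S(x,r)$, and let $\Sigma$ be the sphere about $y$ through $x$. Put $f=d(\cdot,y)$. Concurrency says that, near $x$, the differential of $f|_\Sigma$ is the restriction of the one-form $\sum_i\theta_i(\cdot,f)\,dx_i$. Exterior differentiation on $\Sigma$ gives
$$\sum_{i,j}F_{ij}(x,r)\,\xi_i\xi'_j=0\qquad\text{for all }\xi,\xi'\perp n(x,y).$$
If $p\ge3$, any two vectors are orthogonal to some $n(x,y)$. So $F=0$. ∎

Suppose now that (P) holds and $\theta$ is flat. Fix $o\in\Omega$. Along the segment $\gamma$ from $x$ to $o$, solve
$$\dot R=\theta(\gamma,R)\cdot\dot\gamma,\qquad R(0)=r, \tag{C.2}$$
and let $\psi(x,r)$ be the final value.

Since $R\equiv0$ is a solution, $\psi$ is defined for small $r$, locally uniformly in $x$. It is smooth, with $\psi(x,0)=0$ and $\partial_r\psi>0$. By flatness, the final value does not change when the path is deformed. So $\psi$ is constant along solutions of (C.1), that is, $\nabla_x\psi=-\partial_r\psi\;\theta$.

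Define
$$d'(x,y)=\psi(x,d(x,y)).$$
Where defined, this function is smooth and triplet-equivalent to $d$, with Hessians $\partial_r\psi(x,0)H_x\succ0$. Moreover,
$$\nabla_1d'(x,y)=\partial_r\psi\cdot\big(\nabla_1d(x,y)-\theta(x,d(x,y))\big)$$
is a multiple of $n(x,y)$. Therefore
$$d'(\cdot,y)\text{ is constant on each connected sphere about }y\text{ on which it is defined.} \tag{C.3}$$

### C.3 Proof of Theorem 3

It remains to show that (a) implies (b). Choose an open convex $\Omega\supset K$ with compact closure in $\mathcal X$, and apply (a) to a compact neighborhood of $\overline\Omega$. For small $r_0$, all spheres with $(x,r)\in\Omega\times(0,r_0)$ are round, and their charts contain no cycle of length at most $k_p$. Lemmas 9–11 give (P) and flatness. So $d'$ is defined on a neighborhood of the diagonal of $\Omega$.

Let $x\ne y$ be close to each other and to $K$. By transversality, there is a nearly equilateral triangle $(x,y,z)$ tied at $x$ and $y$. By Lemma 1 it is tied at $z$, so $x$ and $y$ lie on one sphere about $z$. Then
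$$d'(x,y)=d'(x,z)=d'(y,z)=d'(y,x),$$
by the tie at $x$, by (C.3), and by the tie at $y$.

Finally, take a smooth symmetric cutoff $\beta$ with values in $[0,1]$. Let it equal 1 near the diagonal of $K$ and be supported where the identity above holds. The function $\beta d'+(1-\beta)\|x-y\|^2$ is defined on all of $\mathcal X\times\mathcal X$ and satisfies (b). ∎

## Appendix D. Proof of Theorem 4

At $w=0$, the right side of the defining equation equals $x$, and its derivative in $w$ is the identity. So $w(x,y)$ is analytic near $(0,0)$, and $w=y-x+O(|y-x|^5)$. Assumption 1 follows, with $H_x=2I$. Let the disc have radius $\epsilon$, small enough that $d\le1$.

For $x\ne y$, write $w=t^{-1/5}u$, where $|u|=1$ and $t=d(x,y)^{-5/2}$. The defining equation becomes
$$(t^*)^{1/5}\,y=t^{1/5}\,x+u,\qquad t^*=t+\operatorname{Re}u^5. \tag{D.1}$$
These relations are unchanged under $(x,y,t,t^*,u)\mapsto(y,x,t^*,t,-u)$. By uniqueness of the small solution, $t^*=d(y,x)^{-5/2}$.

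*There are no short cycles.* Suppose $(x_1,\dots,x_k)$ is a cycle with $k\in\{3,4\}$. Let $t_j,t_j^*,u_j$ belong to the pair $(x_j,x_{j+1})$. The cycle condition says that $t_j>t^*_{j-1}$ for every $j$. Thus
$$\Delta:=\sum_j(t_j-t_{j-1}^*)=-\operatorname{Re}\sum_ju_j^5>0 .$$
Sum the first relation in (D.1) over $j$. Since $t\mapsto t^{1/5}$ is 1-Lipschitz on $[1,\infty)$,
$$\Big|\sum_ju_j\Big|=\Big|\sum_jx_j\big((t_{j-1}^*)^{1/5}-t_j^{1/5}\big)\Big|\le\epsilon\Delta .$$

Let $E_1,\dots,E_k$ be the elementary symmetric polynomials in the $u_j$. Then $\sum u_j^5$ is a polynomial in the $E_i$, homogeneous of weight five when $E_i$ has weight $i$. For $k=3$ and for $k=4$, every monomial of weight five contains $E_1$ or $E_{k-1}$. Since $|u_j|=1$, we have $|E_{k-1}|=|E_1|$.

Hence $|\sum u_j^5|\le C_0|\sum u_j|$ for an absolute constant $C_0$. This gives $\Delta\le C_0\epsilon\Delta$, which is impossible for $\epsilon<1/C_0$.

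*There are 5-cycles.* Let $\zeta=e^{2\pi\mathrm i/5}$ and let $T$ be large. For $j=1,\dots,5$, put
$$u_j=-\zeta^j,\qquad t_j=T-j,\qquad x_j=t_j^{-1/5}(u_1+\dots+u_{j-1}).$$
Since $\sum u_j=0$ and $x_1=0$, (D.1) holds for all five sides, with $t_j^*=T-j-1$. The pentagon is tied at $x_2,\dots,x_5$. It is not tied at $x_1$, because $t_1\ne t_5^*$.

The pentagon is nearly regular, so Lemma 1 applies with $x_1$ as the last vertex and gives 5-cycles arbitrarily close to it. These shrink to $0$ as $T\to\infty$. ∎

## Appendix E. Proof of Theorem 5

By Assumption 2, $\log(1+d(\cdot,y))$ is locally Lipschitz, uniformly in $y$. So $(x,y)\mapsto(x,d(x,y))$ is a proper submersion from the off-diagonal pairs to $\mathcal X\times(0,\infty)$, and hence a fiber bundle.

Its fibers over small $r$ are round. Therefore every $S(x,r)$ is diffeomorphic to $\mathbb S^{p-1}$. By homotopy in $r$, the map $n(x,\cdot)$ has degree $\pm1$ on every sphere, and so it is onto.

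**(c) implies (a), and (a) implies (b).** The first implication is immediate. The second follows from Lemmas 8(i) and 7.

**(b) implies (c).** Property (P) holds with $\Omega=\mathcal X$ and $r_0=\infty$, and $\theta$ is flat by Lemma 11. Given a unit vector $\xi$, choose $y\in S(x,r)$ with $n(x,y)\perp\xi$. Then
$$|\theta(x,r)\cdot\xi|=|\nabla_1d(x,y)\cdot\xi|\le C(x)(1+r).$$
So (C.2) can be solved along every segment, in either direction, for every $r\ge0$. Each $\psi(x,\cdot)$ is thus a diffeomorphism of $[0,\infty)$, and $d'$ is defined everywhere.

By (C.3), we can write $d'(y,x)=\chi(x,d'(x,y))$ with $\chi$ smooth on $\mathcal X\times(0,\infty)$. Fix $x$ and $t$, and take any $y$ with $d'(x,y)=t$. As $x'$ moves on the sphere about $y$ through $x$, both $d'(y,x')$ and $d'(x',y)$ stay constant. So $\nabla_x\chi(x,t)$ is parallel to $n(x,y)$. These normals take all directions, so $\nabla_x\chi=0$.

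We now have $d'(y,x)=\chi(d'(x,y))$. Thus $\chi$ is a continuous involution of $(0,\infty)$, and $\chi(t)\to0$ as $t\to0$. It is therefore increasing, and an increasing involution is the identity. So $d'$ is symmetric.

**(d) implies (b).** The set $\{(x,y,y'):d(x,y)=d(x,y')>0\}$ is a real-analytic manifold. It fibers over $\mathcal X\times(0,\infty)$ with connected fibers, so it is connected. By Lemma 9, the analytic identity
$$\big(\nabla_1d(x,y)-\nabla_1d(x,y')\big)\wedge\nabla_2d(y,x)\wedge\nabla_2d(y',x)=0$$
holds on a nonempty open subset. Hence it holds everywhere. Any two nonparallel lines of a sphere therefore meet, and Lemma 7 applies.

**(e) implies (b).** Every sphere is round, so Lemma 9 applies.

**Uniqueness.** Let $d''$ be symmetric and triplet-equivalent to $d'$. Then $d''(x,y)=\Psi(x,d'(x,y))$, with each $\Psi(x,\cdot)$ increasing. Symmetry gives $\Psi(x,t)=\Psi(y,t)$ whenever $d'(x,y)=t$.

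Fix $t>0$ and let $x'\neq x$ be close to $x$. On the connected sphere $\{y:d'(x,y)=t\}$, the function $d'(y,x')-t$ takes both signs, as we see by choosing $n(x,y)=\pm(x'-x)/\|x'-x\|$. It therefore vanishes at some $y$, and $\Psi(x,t)=\Psi(y,t)=\Psi(x',t)$. So $\Psi(\cdot,t)$ is locally constant, and hence constant. ∎

## Appendix F. Proof of Theorem 6

It is immediate that (c) implies (a). Subscripts on $\phi$, $g$, $\mu$ and $Q$ below denote partial derivatives.

**(a) implies (b).** Fix $x$, and choose linear coordinates with $\nabla^2\phi(x)=I$. Put $T(h)=\nabla^3\phi(x)[h,h,h]$. Taylor expansion gives
$$D_\phi(x,x+h)-D_\phi(x+h,x)=\tfrac16T(h)+O(\|h\|^4).$$

Let $h_1,h_2,h_3$ be unit vectors with sum zero. By transversality and Lemma 1, there are triangles with $x_1=x$ and sides $x_{i+1}-x_i=\epsilon h_i+o(\epsilon)$ that are tied at all three vertices. Adding the ties gives $\sum_i[d(x_i,x_{i+1})-d(x_{i+1},x_i)]=0$. Letting $\epsilon\to0$, we get $\sum_iT(h_i)=0$.

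On the unit circle of any plane, $T$ is a combination of first and third harmonics, and this identity removes the third. So $T(h)/\|h\|^2$ is linear on every plane, and hence linear. In arbitrary linear coordinates, this says that for some vector $\alpha=\alpha(x)$,
$$\phi_{ijk}=\alpha_i\phi_{jk}+\alpha_j\phi_{ik}+\alpha_k\phi_{ij}.$$
Contracting with the inverse Hessian gives $(p+2)\alpha=\nabla\log\det\nabla^2\phi$. With $g=(\det\nabla^2\phi)^{-1/(p+2)}$, we obtain
$$g\,\phi_{ijk}+g_i\phi_{jk}+g_j\phi_{ik}+g_k\phi_{ij}=0. \tag{F.1}$$

The rest is the Maschke–Pick–Berwald argument. Differentiate (F.1) in $x_l$ and antisymmetrize in $k,l$:
$$g_{il}\phi_{jk}+g_{jl}\phi_{ik}=g_{ik}\phi_{jl}+g_{jk}\phi_{il}.$$
At any point, choose coordinates with $\nabla^2\phi=I$ and $\nabla^2g$ diagonal. Taking $i=l\ne j=k$ gives $g_{ii}=g_{jj}$. So $\nabla^2g=\mu\nabla^2\phi$ for a smooth function $\mu$. The symmetry of $g_{ijk}$ gives $\mu_k\phi_{ij}=\mu_j\phi_{ik}$, so $\mu$ is constant.

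Thus $g=\mu\phi+\ell$ with $\ell$ affine. For $Q=\frac\mu2\phi^2+\ell\phi$, the derivative $Q_{ijk}$ is the left side of (F.1), so $Q$ is a polynomial of degree at most two. The graph of $\phi$ lies on $\frac\mu2z^2+\ell(x)z=Q(x)$. This equation is nontrivial because $g>0$.

**(b) implies (c).** Put $X=(1,x,\phi(x))$, $Y=(1,y,\phi(y))$ and $e=(0,0,1)$. There is a nonzero symmetric bilinear form $q$ with $q(Y,Y)=0$ for all $y$, and hence $q(\partial_iY,Y)=0$. Since
$$X=Y+\sum_i(x_i-y_i)\,\partial_iY+D_\phi(x,y)\,e,$$
we have $q(X,Y)=\kappa(y)D_\phi(x,y)$, where $\kappa(y)=q(e,Y)$. By the symmetry of $q$,
$$\kappa(y)D_\phi(x,y)=\kappa(x)D_\phi(y,x).$$

As $D_\phi>0$ off the diagonal, $\kappa$ has the same sign everywhere. It is not zero, because the vectors $X$ span $\mathbb R^{p+2}$ and $q\ne0$. So both $|\kappa(x)|\,D_\phi(y,x)$ and $D_\phi(x,y)/|\kappa(x)|$ are symmetric. ∎
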